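# Near-Optimal Lower Bounds on Prefix and Cycle Lengths in Control Synthesis With Counting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for $N$ identical subsystems with $n$ discrete states and counting constraints can be obtained from a linear program whose size is set by a prefix length and a family of cycles. Nilsson and Ozay gave two bounds on how large these must be for the method to be complete. We show that neither can be improved by much in the worst case, even with two modes and the sole requirement that a prescribed number of subsystems be on. For all large $n$ and all $N\ge n^2$, there is a solvable instance in which the prefix and some cycle must both have length at least $N^{-c}\binom{n+N-1}{N}$, where $c$ is an absolute constant. The graph depends only on $n$, and the bound also holds without integrality. If the count is relaxed by $\epsilon\le N/80$ and only simple cycles are used, a prefix of length $(\operatorname{diam}(G)^2+1)N/(320\epsilon)$ can be necessary, which matches the second bound up to the constant.

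## I. Introduction

Symmetry makes it possible to synthesize provably correct controllers for very large collections of systems. When $N$ subsystems share an $n$-state model, and the specification only counts how many are in given states or modes, it suffices to control their histogram. Nilsson and Ozay [1], [2] turned this observation into an integer linear program (ILP). It searches for a prefix of length $T$, after which the subsystems circulate on cycles of the model. Counting specifications have since been studied for multirobot coordination [3] and stochastic agents [4].

For a given prefix length and cycle set, the size of the program does not depend on $N$. The guarantees of completeness do. By [1, Theorem 5], a solvable instance has a solution whose prefix length is at most the number of histograms,
$$\mathcal H(n,N)=\binom{n+N-1}{N},$$
and whose cycles have length at most $n\mathcal H(n,N)$. By [1, Theorem 6], simple cycles and a prefix of length $(\operatorname{diam}(G)^2+1)N/\epsilon$ suffice if integrality is dropped and the counts are relaxed by $\epsilon$.

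Both bounds look pessimistic. The first is a pigeonhole argument that makes no use of linearity, and it grows like $N^{n-1}$ on a fixed graph. In contrast, the numerical example in [1] is solved with $T=10$ for populations up to $10^9$.

In this work we show that both bounds are essentially optimal. The following case of the thermostatically controlled load problem from [1] is enough.

**Example 1.** Each subsystem is in mode `on` or `off`. In some states only one mode is available, as happens when unsafe actions are pruned. To keep the aggregate load constant, exactly $R$ subsystems must be `on` at every time.

For this specification we construct, for each large $n$, one graph on which the prefix and some cycle must have length at least $N^{n-O(1)}$ as $N\to\infty$. This holds for the ILP and for its non-integer version (LP). A second construction attains the bound for the relaxed LP, simultaneously in the diameter, $N$, and $\epsilon\le N/80$. Like the two theorems of [1], these results concern arbitrary finite deterministic models. We do not claim that our graphs arise from a thermal model.

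We know of no earlier lower bound matching either theorem. Cycles of distinct prime lengths give periods $2^{\Omega(\sqrt{n\log n})}$, as in [5], but these do not grow with $N$. The closest work is the recent proof that termination of linear constraint loops is undecidable over the integers [6], [7]. The simulation in [6] selects instructions with integer variables, and it arranges for an incorrect step to violate a constraint later.

We also use delayed detection, but a simulation alone does not give our bound. If each stored number occupied even two nodes, half of the exponent would be lost. We store one number per node on all but $O(1)$ nodes, and read these numbers exactly through a single count, even when subsystems can be split into fractions.

Several ingredients have classical sources. Stacks are encoded in a Cantor set as in [8]. Quadratic functions are used to put states in convex position, as in [9] and in Behrend's construction [10]. Protecting a large memory by a short checksum is the idea of memory checking [11]. Our second graph has two cycles of nearly equal length, like Wielandt's extremal primitive matrix [12].

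### A. Overview and Paper Structure

Section II fixes notation and Section III states the lower bounds. Section IV constructs the first family. Almost all of its nodes form one long cycle, used as a rotating memory, and the remaining nodes force the contents of that memory through every possible histogram. Section V treats the relaxed program. Section VI gives two extensions and Section VII concludes. Two technical proofs are given in the appendix.

## II. Notation and Preliminaries

We write $\mathbb N$ and $\mathbb R_+$ for the non-negative integers and reals, $[k]=\{0,\dots,k-1\}$, and $\|\cdot\|$ for the Euclidean norm. Polytopes are bounded and have rational data.

### A. Graphs and Aggregate Trajectories

A *two-mode graph* is a directed graph whose edges are labeled `on` or `off`, with at most one outgoing edge of each label at each node. A *cycle* is a closed walk, and it is *simple* if it repeats no node. A graph is *aperiodic* if its cycle lengths have greatest common divisor one.

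An *aggregate trajectory* consists of node masses $w_q(s)\ge0$ and edge flows $r_e(s)\ge0$, for $s\in\mathbb N$, such that
$$w_q(s)=\sum_{e\text{ leaving }q}r_e(s),\qquad w_q(s+1)=\sum_{e\text{ entering }q}r_e(s).$$
Its *on-count* at time $s$ is the total flow on `on`-edges.

**Definition 1.** An **instance** with $N$ subsystems consists of a two-mode graph $G$, an integer initial state $\mathbf w(0)$ of total mass $N$, and an integer $R$. An **$\epsilon$-solution** is an aggregate trajectory from $\mathbf w(0)$ whose on-count always lies in $[R-\epsilon,R+\epsilon]$. A **solution** is a $0$-solution. It is **integer** if all flows are integers.

In the terminology of [1], there are two counting constraints: at most $R$ subsystems are `on`, and at most $N-R$ are `off`. Integer solutions are those that individual subsystems can realize.

### B. Prefix-Suffix Solutions

**Definition 2.** A trajectory is of **prefix-suffix type**, with prefix length $T$ and cycles $C_1,\dots,C_p$, if from time $T$ onward it consists of non-negative weights placed on the positions of these cycles, each advancing one position per step.

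Prefix-suffix solutions are the feasible points of the program in [1, Section V-C]. We only use that they satisfy
$$\mathbf w(s)=\sum_j\mathbf w^j(s)\quad(s\ge T),\qquad \mathbf w^j(s+|C_j|)=\mathbf w^j(s)\ge0.\tag{1}$$
In particular, a node that is occupied at a time $s\ge T$ is occupied again at time $s+|C_j|$ for some $j$.

## III. Limits of the Converse Results

**Theorem 1.** *There is an absolute constant $c$ such that, for every $n\ge c$, there is a strongly connected aperiodic two-mode graph $G_n$ with $n$ nodes and the following property. For every $N\ge n$, some instance on $G_n$ with $N$ subsystems has an integer solution, while every prefix-suffix solution, integer or not, satisfies*
$$\min\Big\{T,\ \max_j|C_j|\Big\}\ \ge\ N^{-c}\,e^{-cn/\sqrt N}\,\mathcal H(n,N).\tag{2}$$

For $N\ge n^2$ the exponential factor is at least $e^{-c}$, and it can be absorbed by increasing $c$. Since $\log\mathcal H(n,N)\ge(n-1)\log(1+N/n)$, the right side of (2) is also $\mathcal H(n,N)^{1-O(1/\sqrt n)}$, uniformly over $N\ge n$.

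**Theorem 2.** *For every even $d\ge4$ there is a strongly connected aperiodic two-mode graph $G$ with $2d-1$ nodes and diameter $2d-2$ that has the following property. For every even $N\ge2$, some instance on $G$ with $N$ subsystems and $R=N/2$ has an integer solution, while for $0<\epsilon\le N/80$ every prefix-suffix $\epsilon$-solution with simple cycles satisfies*
$$T\ \ge\ \frac{(\operatorname{diam}(G)^2+1)N}{320\,\epsilon}.$$
*For $\epsilon=0$ the instance has no prefix-suffix solution with simple cycles.*

Table I compares these results with [1].

**Table I.** Worst-case sizes for instances that have an integer solution. The first two rows assume large $n$ and $N\ge n^2$. The last assumes $\epsilon\le N/80$.

| Program | Quantity | Sufficient [1] | Necessary |
|---|---|---|---|
| ILP or LP, exact counts | Prefix length | $\mathcal H(n,N)$ | $\mathcal H(n,N)/N^{O(1)}$ |
| ILP or LP, exact counts | Longest cycle | $n\mathcal H(n,N)$ | $\mathcal H(n,N)/N^{O(1)}$ |
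| LP, $\epsilon$-relaxed, simple cycles | Prefix length | $(\operatorname{diam}^2+1)N/\epsilon$ | $(\operatorname{diam}^2+1)N/(320\epsilon)$ |

## IV. Constructing a Hard Counting Problem

We first realize linear constraints, coupled to a rotating memory, as a counting problem. We then make these constraints execute a program. Finally, we write a program that reads the memory and enumerates its contents.

### A. Linear Constraints With a Drum

Let $\mathcal K\subset\mathbb R_+^m\times\mathbb R_+^m$ be a polytope. Two of the $m$ coordinates are named *take* and *give*. A *drum* consists of $k$ cells and a pool, each holding a non-negative amount of mass.

**Definition 3.** **Initial data** consist of an integer $M\ge1$, an integer vector $z(0)$ in the projection of $M\mathcal K$ on its first factor, and cell contents $\xi\in\mathbb N^k$. The pool starts empty.

A **drum run** is an infinite sequence with $(z(t),z(t+1))\in M\mathcal K$ for which the following transfers never make a content negative. In round $t$, the amount $z_{\rm take}(t+1)$ moves from cell $t\bmod k$ to the pool. Then the amount $z_{\rm give}(t+1)$ moves from the pool to that cell.

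The next result shows that each cell costs only one node.

**Proposition 1.** *For every $\mathcal K$ there are positive integers $c_0,c_1,P$ with the following property. For every odd $k\ge5$ and every $n\ge k+c_0$, there is a strongly connected aperiodic two-mode graph with $n$ nodes, among them $q_1,\dots,q_m$. For all initial data, this graph carries an instance with $c_1M+\sum_i\xi_i$ subsystems such that:*

1. *In every solution, $z_i(t)=w_{q_i}(tP)$ is a drum run from these data, and the nodes $q_i$ are empty at times not divisible by $P$.*
2. *If there is an integer drum run, there is an integer solution.*

### B. Programs With Real Registers

**Definition 4.** A **program** consists of a deterministic Turing machine confined to its $\ell$ initial tape cells, a fixed number of real registers with values in $[0,M]$, and a finite list of commands that the machine can issue. One track of the tape holds the address of a drum cell. Commands are of two kinds.

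1. A **linear command** is given by a polytope $\mathcal A$. It replaces the register vector $a$ by any $a'$ with $(a,a')\in M\mathcal A$. It then moves $a'_{\rm take}$ from the addressed cell to the pool, and $a'_{\rm give}$ from the pool to that cell.
2. A **test** requires $a_{\rm test}\in\{0,M\}$ and tells the machine which value occurs.

The registers take and give, and two *flags* $f_1,f_2$, are outputs. They are never read, and they are zero after any step that does not set them. A command *raises* a flag by setting it to $M$.

An execution *blocks* if the machine halts or a command cannot be carried out. The program is **decisive** from an initial configuration if no execution blocks at a test.

Thus a program may guess real numbers and reject wrong guesses by blocking. A decisive program branches only on values that it has already forced to be $0$ or $M$.

**Proposition 2.** *For every program and every $\eta>0$ there are a polytope $\mathcal K$ and a constant $c_2$ with the following property. Let $k<2^\ell$ be odd, and let $M\ge c_22^{\eta\ell}$ be a power of two. Suppose the program is decisive from a configuration with integer registers, zero outputs, integer cell contents, and an empty pool. Then there are initial data, with this $M$ and with the same cell contents up to a permutation, such that:*

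1. *Every drum run simulates an infinite execution, using at least one round per machine step. For each flag, a fixed coordinate of $z$ is positive exactly after the rounds in which that flag is raised.*
2. *If some infinite execution has integer registers throughout, there is an integer drum run.*

Because $\eta$ is arbitrary, a tape of length $O(\log N)$ costs only $O(\sqrt N)$ subsystems. Almost the whole population is left for the drum.

### C. Reading the Drum

The main difficulty is that a program cannot see the contents of a cell. It can take some mass out, but it cannot check that none is left. The amount taken may also be fractional. We address both problems with one checksum.

Let $S\ge1$ be the total mass in the drum, and assume that $M$ is a power of two with $S^2<M^5$. For $\xi\in\mathbb N^k$ with sum $S$, define
$$F(\xi)=\sum_{i\in[k]}\ \sum_{j\in[\xi_i]}(S-j)\ \le\ S^2.$$
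This number is kept on the tape. One register permanently holds the value $1$, so commands can refer to that constant. Apart from the outputs, commands leave unmentioned registers unchanged.

To add up guessed quantities beyond the range $[0,M]$, we use an *accumulator*. This is a tuple $A=(b_0,\dots,b_4)$ of registers with value $\sum_iM^ib_i$.

A *carry at $i$* guesses a register value $\kappa$, adds it to $b_{i+1}$, doubles it $\log_2M$ times, and subtracts the result from $b_i$. A *borrow at $i$* does the same with the two signs reversed. Both preserve the value of $A$. For a register $\sigma$, define three operations:

- $\mathrm{ADD}(A,\sigma)$ adds $\sigma$ to $b_0$ and then carries at $0,1,2,3$.
- $\mathrm{SUB}(A,\sigma)$ borrows at $3,2,1,0$ and then subtracts $\sigma$ from $b_0$.
- $\mathrm{ZERO}(A)$ blocks unless all five registers vanish.

Whatever is guessed, ADD and SUB either block or change the value by exactly $\pm\sigma$.

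Conversely, suppose that $\sigma\in\{0,1\}$, that the registers are the base-$M$ digits of an integer, and that the result lies in $[0,M^5)$. Then the usual choices $\kappa\in\{0,1\}$ keep all registers integer and in $[0,M]$, and they produce the digits of the result.

> **Algorithm 1:** Decide whether $\xi_{i^*}>j^*$, for $i^*\in[k]$ and $j^*\in[S]$.
>
> 1. For each $i\in[k]$, do the following.
>    - (a) For each $j\in[S]$: guess $\sigma\in[0,1]$ and take $\sigma$ from cell $i$. Execute $\mathrm{ADD}(A_1,\sigma)$ once and $\mathrm{ADD}(A_2,\sigma)$ exactly $S-j$ times. If $(i,j)=(i^*,j^*)$, copy $\sigma$ to $a_{\rm test}$.
>    - (b) Repeat $S$ times: guess $\sigma\in[0,1]$, give $\sigma$ to cell $i$, and execute $\mathrm{SUB}(A_1,\sigma)$.
>    - (c) Execute $\mathrm{ZERO}(A_1)$.
> 2. Execute $\mathrm{SUB}(A_2,1)$ exactly $F(\xi)$ times, and then $\mathrm{ZERO}(A_2)$.
> 3. Double $a_{\rm test}$ exactly $\log_2M$ times, and test it.

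**Lemma 1.** *Suppose that the cells hold $\xi\in\mathbb N^k$ with sum $S$, the pool and both accumulators are zero, and the tape holds $F(\xi)$. Every execution of Algorithm 1 that reaches the test has restored these conditions. It has $a_{\rm test}=M$ if $\xi_{i^*}>j^*$, and $a_{\rm test}=0$ otherwise. Some execution with only integer guesses reaches the test.*

*Proof.* Step 1(c) succeeds only if cell $i$ has received exactly what was taken from it. Hence the drum is restored, and the ZERO operations show that the accumulators are restored.

Let $\sigma_{ij}$ be the guesses in step 1(a). Put $\sigma^*_{ij}=1$ for $j<\xi_i$ and $\sigma^*_{ij}=0$ otherwise. A cell cannot become negative, so $\sum_j(\sigma_{ij}-\sigma^*_{ij})\le0$. Since $S-\xi_i+\frac12>0$, it follows that
$$\sum_j(S-j)(\sigma_{ij}-\sigma^*_{ij})\ \le\ \sum_j\big(\xi_i-j-\tfrac12\big)(\sigma_{ij}-\sigma^*_{ij})\ \le\ -\frac12\sum_j|\sigma_{ij}-\sigma^*_{ij}|.$$
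The second inequality uses $0\le\sigma_{ij}\le1$.

Step 2 succeeds only if the left sides sum to zero over $i$. This forces $\sigma_{ij}=\sigma^*_{ij}$ for all $i,j$, which gives the stated value of $a_{\rm test}$.

For existence, guess $\sigma^*_{ij}$ in both 1(a) and 1(b), and use the usual carries and borrows. Both accumulator values then stay in $[0,S^2]$. ∎

### D. Enumerating the Histograms

*Proof of Theorem 1.* We describe one program, with $k$, $S$, and $\log_2M$ written on its tape. The drum starts at $\xi=(S,0,\dots,0)$, and the program first computes $F(\xi)=S(S+1)/2$.

The program can learn any $\xi_i$ by $S$ calls to Algorithm 1. It can move one unit from a non-empty cell to another cell by taking $1$ and giving $1$. It then updates $F(\xi)$, using the contents of the two cells read beforehand.

The main loop finds the first non-empty cell $i$ and proceeds as follows.

- If $i<k-1$, it moves one unit from cell $i$ to cell $i+1$, and the remaining $\xi_i-1$ units to cell $0$.
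- If $i=k-1$, it moves all $S$ units to cell $0$. This ends a *tour*.

The first case computes the successor of $\xi$ in colexicographic order. A tour therefore visits all
$$W=\binom{S+k-1}{k-1}$$
vectors in $\mathbb N^k$ with sum $S$, and takes at least $W$ steps. The program raises $f_2$ at the end of every tour. It raises $f_1$ at the end of the first tour only.

Assume $S^2<M^5$. By Lemma 1 and induction over the calls, the program is decisive, every infinite execution makes infinitely many tours, and some infinite execution is integer. If $k,S,M\le N$, the machine stores a fixed number of integers of size $O(N^2)$. A tape of length $\ell=\lceil c_3\log_2N\rceil$ then suffices, for an absolute constant $c_3\ge2$.

Apply Proposition 2 with $\eta=1/(4c_3)$, and apply Proposition 1 to the resulting polytope. This fixes absolute constants $c_0,c_1,c_2$. Given a sufficiently large $n$, let $k$ be the odd member of $\{n-c_0-1,\,n-c_0\}$, and let $G_n$ be the graph from Proposition 1.

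Given $N\ge n$, let $M$ be the largest power of two not exceeding $\sqrt N$, and put $S=N-c_1M$. For large $n$ we have
$$S\ge N/2,\qquad S^2<M^5,\qquad c_22^{\eta\ell}\le2c_2N^{1/4}\le M.$$
The two propositions therefore give an instance with $N$ subsystems that has an integer solution.

Consider any prefix-suffix solution. The node that represents $f_1$ is occupied exactly once, at a time at least $W$. By (1), this time is smaller than $T$. The node that represents $f_2$ is occupied infinitely often, at times at least $W$ apart. By (1), some cycle has length at least $W$.

It remains to estimate $W$. Since $\mathcal H(n,N)=\prod_{i=1}^{n-1}(N+i)/i$,
$$\frac{W}{\mathcal H(n,N)}=\prod_{i=1}^{k-1}\frac{S+i}{N+i}\ \prod_{i=k}^{n-1}\frac{i}{N+i}\ \ge\ \Big(\frac SN\Big)^{n}N^{-(c_0+1)}\ \ge\ e^{-2c_1n/\sqrt N}N^{-(c_0+1)}.$$
The last step uses $1-x\ge e^{-2x}$ for $x=c_1M/N\le\frac12$. This proves (2). ∎

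## V. Analysis of the Relaxed Linear Program

For Theorem 2 we use two loops that share a node. We exhibit a complex linear function of the histogram that must oscillate with period $d$. Neither loop can sustain this oscillation, and a slack of $\epsilon$ damps it by only $O(\epsilon/d^2)$ per step.

*Proof of Theorem 2.* Start with nodes $j\in\mathbb Z_{2d}$ and edges $e_j$ from $j$ to $j+1$, and identify the nodes $0$ and $d-1$. Label $e_j$ `on` if $j\in\{-d/2,\dots,d/2-1\}$, and `off` otherwise. The edges $e_0$ and $e_{d-1}$ have different labels, so this is a two-mode graph.

Its two simple cycles have the coprime lengths $d-1$ and $d+1$. Its diameter is $2d-2$, attained from node $1$ to node $2d-1$.

Place $N/2$ subsystems at each of the nodes $\pm d/2$. If each subsystem follows $e_j$ by $e_{j+1}$, the two groups always use edges whose indices differ by $d$. Exactly one group is then `on`, so this is an integer solution.

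Let $\chi_j=1$ if $e_j$ is `on` and $\chi_j=-1$ otherwise. Define
$$\lambda=e^{2\pi\mathrm i/d},\qquad \beta=\frac{1-\lambda}{1+3\lambda},\qquad h_j=\lambda^j+\beta\chi_j(1+\lambda^j).$$
We have $\lambda(h_0-h_{d-1})=\lambda-1+\beta(1+3\lambda)=0$, so $h$ is well defined on the nodes. The signs $\chi_j$ and $\chi_{j+1}$ differ only when $j+1=\pm d/2$, and then $1+\lambda^{j+1}=0$. Hence, for every $j$,
$$h_{j+1}-\lambda h_j=\beta(1-\lambda)\chi_j.\tag{3}$$

For an $\epsilon$-solution, put $\Psi(s)=\sum_qh_qw_q(s)$. Then $\Psi(0)=-N$, and the counting constraints give $|\sum_j\chi_jr_{e_j}(s)|\le2\epsilon$. Using (3), $|1-\lambda|\le2\pi/d$, and $|1+3\lambda|\ge2$, we obtain
$$|\Psi(s+1)-\lambda\Psi(s)|\le\frac{4\pi^2\epsilon}{d^2}.$$
Summing over time gives
$$|\lambda^{-s}\Psi(s)+N|\le\frac{4\pi^2\epsilon}{d^2}\,s.\tag{4}$$

Now suppose that the trajectory has prefix length $T$ and simple cycles. By (1), we have $\Psi=\Psi_-+\Psi_+$ for $s\ge T$, where $\Psi_\pm$ has period $d\pm1$. Average $\lambda^{-s}\Psi(s)$ over the times
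$$s=T+a(d-1)+b(d+1),\qquad a,b\in[d].$$
At these times $\lambda^{-s}=\lambda^{-T}\lambda^{a-b}$. The sum over $a$ cancels the contribution of $\Psi_-$, and the sum over $b$ cancels that of $\Psi_+$. The average is therefore zero.

The mean of these times is $T+d(d-1)$, so (4) yields
$$N\le\frac{4\pi^2\epsilon}{d^2}(T+d^2).$$
This is impossible for $\epsilon=0$. For $0<\epsilon\le N/80$ it gives
$$T\ge d^2\Big(\frac N{40\epsilon}-1\Big)\ge\frac{d^2N}{80\epsilon}.$$
The claim follows from $\operatorname{diam}(G)^2+1\le4d^2$. ∎

## VI. Extensions

**Remark 1.** A single upper bound on the on-count already forces half of the exponent in Theorem 1. Subdivide every edge of $G_n$, giving the first half the original label and the second half the opposite label. Add a separate two-edge cycle with one `on`-edge. On it, place $N-R$ subsystems that are `on` at even times and $R$ that are `on` at odd times.

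Require that at most half of the $2N$ subsystems be `on`. At even times this says that the original on-count is at most $R$, and at odd times that it is at least $R$. The flag argument applies unchanged.

The graph $G_n$ has $n+O(1)$ edges, so the new graph has $n'=2n+O(1)$ nodes. It is not strongly connected. As $N\to\infty$, it requires a prefix and a cycle of length at least $N^{n'/2-O(1)}$.

The dependence on the population also affects methods that do not use prefix-suffix solutions.

**Corollary 1.** *There is one fixed two-mode graph on which deciding whether an integer solution exists, given $\mathbf w(0)$ and $R$ in binary, is PSPACE-complete.*

*Proof.* An integer solution exists if and only if some valid integer trajectory repeats a histogram. Such a trajectory can be guessed one step at a time in polynomial space, so membership follows from Savitch's theorem.

For hardness, take a PSPACE-complete language decided in deterministic linear space, which exists by padding. Let a program run the deciding machine, idle forever on acceptance, and halt on rejection. It issues no tests, so it is decisive. Apply Propositions 1 and 2 with $\eta=1$, $k=5$, an empty drum, and the least admissible $M$. The instance has an integer solution exactly when the machine accepts. Its data have $O(\ell)$ bits and are given by the explicit formulas in the appendix. ∎

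## VII. Conclusion

The two completeness bounds of [1] are close to the best possible for general two-mode graphs. With exact counts and $N\ge n^2$, the prefix and cycle lengths can reach the number of histograms up to a fixed power of $N$, whether or not integrality is imposed. With simple cycles and counts relaxed by $\epsilon\le N/80$, the order $\operatorname{diam}(G)^2N/\epsilon$ is optimal.

Theorem 1 is asymptotic, and we have not tried to make $c$ small. The exact exponent of $N$ on a fixed graph, between $n-O(1)$ and $n-1$, remains open. It also remains open whether abstractions of incrementally stable systems with simple safe sets admit much shorter solutions.

## Appendix: Proofs

### Proof of Proposition 1

**Step 1: Normal form.** Primes denote values after a round. Add a coordinate $z_0$ with initial value $M$, and impose $z_0'=z_0$ by two inequalities. The condition $(z,z')\in M\mathcal K$ then becomes a fixed system of homogeneous inequalities with integer coefficients. Write each inequality as "a signed sum of old and new coordinates is non-negative," with repetitions allowed.

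For each occurrence of a coordinate, introduce a variable $v$ with the equation $v'-z_i=0$ or $v'-z_i'=0$. Replace each inequality by an equation in these copies and the new value of a slack variable. We obtain $L$ homogeneous equations in non-negative variables, with coefficients $\pm1$. Each variable occurs at most once in each equation, either primed or unprimed.

The new values of the added variables are integer linear forms in $(z,z')$. Their old values do not occur, and we initialize them to zero. Since $\mathcal K$ is bounded, there is a fixed integer multiple $V$ of $M$ that bounds every initial value and the sum of all new values. Add one last variable, with the *balance equation* that all new values, including its own, sum to $V$. Let $h$ be the total number of variables, and put $R=hV$.

**Step 2: Slots.** Let $P\ge2L+8$ be a power of two, and call $s\bmod P$ the *slot* of time $s$. The slots are assigned as follows.

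| Slot | Purpose |
|---|---|
| $0$ | Balance equation |
| $2,3$ | Take |
| $5$ | Give |
| $7,9,\dots,2L+5$ | The $L$ equations |

All other slots are *silent*. The only cyclically consecutive slots that are both non-silent are $2$ and $3$.

**Step 3: The graph.** There are three kinds of components.

*Variables.* For each variable $v$, create nodes $v^0$ and $v^1$ with initial masses $V-v(0)$ and $v(0)$. For each $(a,b)\in\{0,1\}^2$, add a path from $v^a$ to $v^b$ with new interior nodes and $P$ edges, numbered $0,\dots,P-1$. Its edges are `off`, except in these cases:

- Edge $0$ is `on` if $b=1$.
- The edge in the slot of an equation is `on` if the equation contains $+v$ and $a=1$, or $-v$ and $a=0$, or $+v'$ and $b=1$, or $-v'$ and $b=0$.
- For $v=z_{\rm take}$, edges $2$ and $3$ are `on` if $b=0$.
- For $v=z_{\rm give}$, edge $5$ is `on` if $b=0$.

The node $q_i$ is the node $v^1$ of the variable $v=z_i$.

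*Storage.* Create two cycles of `off`-edges, with nodes $d_0,\dots,d_{k-1}$ for the cells and $p_0,\dots,p_{P-1}$ for the pool. Add a path of two `on`-edges from $d_0$ to $p_4$, and one `on`-edge from $p_5$ to $d_4$.

At time $s$, cell $i$ is represented by the node $d_{(s-iP-2)\bmod k}$. This is a bijection because $\gcd(P,k)=1$. Place $\xi$ accordingly at time zero. Cell $t\bmod k$ is at $d_0$ at time $tP+2$, and at $d_4$ at time $tP+6$.

*Ballast.* Create a cycle of length $P$ with exactly one `on`-edge. For each slot $j$, place a group of size $R-m_jV$ so that it traverses the `on`-edge in slot $j$. Here $m_j=0$ for silent slots and $m_j=1$ for $j\in\{0,2,3,5\}$. For the slot of an equation, $m_j\le h$ is its number of minus signs.

Each component is strongly connected and has a node without an outgoing `on`-edge. Order the components cyclically. From such a node of each component, add a *connector* to the next component, namely a path of $P$ `on`-edges with new interior nodes.

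The result is a strongly connected two-mode graph with $k+c_0$ nodes, where $c_0$ depends only on $\mathcal K$. Lengthen one connector to obtain exactly $n$ nodes. The graph is aperiodic because it has cycles of lengths $P$ and $k$. The mass outside storage is a fixed multiple $c_1M$ of $M$.

**Step 4: Excluding irregular moves.** Call a move *irregular* if it enters a connector, or if it takes the `on`-edge at $d_0$ outside slot $2$. Suppose that a solution has an irregular move of positive mass, first at time $s_0$. Decompose the flow up to time $s_0+P$ into weighted walks, so that mass can be traced to its origin.

At the times $s_0,\dots,s_0+P-1$, no mass has yet reached the end of a connector. All ballast mass is therefore either on schedule in its cycle or traversing an `on`-edge of a connector. In a silent slot $j$ of this window, all of ballast group $j$ is `on`. That group has mass $R$, so no other mass is `on`.

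Mass that enters a connector at $s_0$ is `on` throughout the window. The window contains two silent slots, so this mass would belong to two different ballast groups, which is impossible.

Mass that leaves $d_0$ irregularly at $s_0$ is not ballast. It is `on` at times $s_0$ and $s_0+1$, at least one of which is silent. This is also impossible. Hence solutions have no irregular moves.

**Step 5: The correspondence.** Without irregular moves, all mass of a variable $v$ is at $v^0$ and $v^1$ at the times $tP$, and at interior nodes otherwise. Let $v(t)$ be the mass at $v^1$ at time $tP$. In round $t$, the on-count minus $R$ equals:

- zero in a silent slot;
- $\sum_vv(t+1)-V$ in slot $0$;
- the mass withdrawn from cell $t\bmod k$, minus $z_{\rm take}(t+1)$, in slots $2$ and $3$;
- the mass deposited in that cell, minus $z_{\rm give}(t+1)$, in slot $5$;
- the left side of the corresponding equation in the remaining slots.

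In a solution all these quantities vanish, and all node masses are non-negative. This proves the first claim.

Conversely, an integer drum run determines integer values in $[0,V]$ for all variables. In each round, use the four paths of $v$ to move the masses $(V-v,v)$ to $(V-v',v')$ with integer flows, and make the prescribed transfers in storage. All the listed quantities vanish, which proves the second claim. ∎

### Proof of Proposition 2

We first put the program in a form with regular timing. We then show that taking the convex hull of its rules creates no additional runs.

**Step 1: A sweeping machine.** Add tape tracks for the head position, the binary expansion of $k$, and a binary clock with values in $[k]$. Encode the resulting fixed alphabet in $\{1,2\}^{J_0}$, with $J_0$ a power of two. Pack $g$ tape cells into one symbol of $\Gamma=\{1,2\}^J$, where $g$ is a power of two and $J=gJ_0$. Put $B=16J$, and choose $g$ so large that $4(\log_2B)/g\le\eta$.

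Pad the tape to $D$ symbols, where $D+2$ is a power of two and $D\le2\ell/g+4$. With $c_2=B^8$ we have $B^{2D}\le c_22^{\eta\ell}\le M$. Both $B^{2D}$ and $M$ are powers of two, so
$$B^{2D}\ \text{divides}\ M.\tag{5}$$

Store the tape on two stacks. We use a machine with three kinds of control states.

- A *scan state* belongs to one stack. If that stack is non-empty, the machine pops a symbol, pushes one symbol on the other stack, and enters a scan state of the same stack. The pushed symbol and the new state are determined by the old state and the popped symbol. If the stack is empty, the machine enters a prescribed state.
- A *linear state* executes one linear command and enters a prescribed state. Halting is represented by an empty polytope.
- A *test state* executes a test and enters one of two states.

Each step is one round, and round $t$ accesses cell $t\bmod k$. Scan and test steps set the outputs to zero and preserve the other registers.

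The machine repeats a *sweep* of exactly $\tau=2D+4$ rounds. It moves the tape to the second stack in $D+1$ rounds, and back in $D+1$ rounds. It then has one command round and one idle round.

The two passes suffice to perform a step of the Turing machine, with a left move of the head completed on the return pass. They also advance the clock modulo $k$: the first pass increments it and compares it with $k$, and the second clears it if necessary and compares it with the address. When the Turing machine requests a command, it pauses until the clock equals the address. The command is executed in the command round of that sweep. All other command rounds are idle.

The command round of sweep $j$ accesses cell $(j\tau+2D+2)\bmod k$. Since $\tau$ is a power of two and $k$ is odd, this cell depends bijectively on the clock value. After the cells are permuted accordingly, the sweeping machine simulates the program exactly.

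**Step 2: The polytope.** For a stack word, with its top symbol written first, define
$$x(\varnothing)=0,\qquad x(\gamma\omega)=\gamma+x(\omega)/B,\qquad y(\omega)=\|x(\omega)\|^2.$$
Then $x\in[0,3]^J$ and $y\in[0,9J]$. Encode a configuration by
$$z=(Mu,\ Mx^0,\ My^0,\ Mx^1,\ My^1,\ a),$$
where $u$ is the unit vector of the control state and the superscripts distinguish the stacks. By (5), $z$ is integer whenever the register vector $a$ is.

For the rest of the proof, divide all coordinates by $M$. Let $Z$ be the box in which the coordinates of $u$ and $a$ lie in $[0,1]$, and each pair $(x,y)$ lies in $[0,3]^J\times[0,9J]$.

A linear state has one *rule* and a test state has two. A scan state has one rule for each symbol and one for the empty stack. To each rule $\rho$ associate a polytope $\mathcal K_\rho\subset Z\times Z$. In it, $u$ and $u'$ are the unit vectors of the source and target states, the registers obey the rule, and untouched stacks keep their coordinates. Stack operations are expressed by the affine equations
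$$\begin{aligned}
\text{push }\gamma:&\quad x'=\gamma+x/B,&& y'=\|\gamma\|^2+2\gamma\cdot x/B+y/B^2,\\
\text{pop }\gamma:&\quad x'=B(x-\gamma),&& y'=B^2\big(y-2\gamma\cdot x+\|\gamma\|^2\big),\\
\text{empty}:&\quad x'=x=0,&& y'=y=0.
\end{aligned}$$
Let $\mathcal K$ be the convex hull of all the $\mathcal K_\rho$.

The encoding of an infinite execution is a drum run, which proves the second claim. The initial state is a scan state, so its encoding has a successor, as Definition 3 requires.

**Step 3: Every drum run is an execution.** Fix a drum run, and write each transition as a convex combination with at most one point from each $\mathcal K_\rho$. Suppose that $z(0),\dots,z(t)$ encode a partial execution. We show that this remains true for at least one more round.

Since $u(t)$ is a unit vector, only rules of the current control state can have positive weight in round $t$. Three cases are immediate.

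- A linear state has only one rule.
- At a test state, decisiveness gives $a_{\rm test}\in\{0,1\}$ in scaled coordinates. This selects one of the two rules.
- At a scan state with an empty stack, $x=0$. Every pop rule requires all coordinates of $x$ to be at least $1$, so only the empty rule has positive weight.

It remains to consider a scan state whose stack has length $b\ge1$. The next $b$ steps of the machine are determined. Let $\theta_0,\dots,\theta_b$ be its control states during these steps, and let $\bar x_0,\dots,\bar x_b=0$ encode the successive contents of this stack. In the coordinates of this stack, define
$$\psi_p(x,y)=y-2p\cdot x+\|p\|^2=(y-\|x\|^2)+\|x-p\|^2,$$
$$\Phi_j(z)=\psi_{\bar x_j}(x,y)+10J\,(1-u_{\theta_j}).$$
These functions are affine in $z$. For $p\in[0,3]^J$ we have $-9J\le\psi_p\le18J$ on $Z$.

We claim that for every $j<b$, every rule $\rho$, and every $(z,z')\in\mathcal K_\rho$,
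$$\Phi_{j+1}(z')\le B^2\Phi_j(z),\tag{6}$$
with strict inequality unless $\rho$ is the rule that the machine uses in step $j$.

Suppose first that $\rho$ is that rule, and let $\gamma$ be the symbol it pops. Then
$$y'-\|x'\|^2=B^2(y-\|x\|^2),\qquad x'-\bar x_{j+1}=B(x-\bar x_j),$$
and both control terms vanish. Hence equality holds in (6).

For any other rule, $\Phi_{j+1}(z')\le28J<B^2/2$, so it suffices to prove $\Phi_j(z)\ge\frac12$. If the source of $\rho$ is not $\theta_j$, then $\Phi_j(z)\ge-9J+10J\ge1$.

Otherwise $\rho$ reads a symbol $\tilde\gamma\ne\gamma$, where we put $\tilde\gamma=0$ for the empty rule. The equations of $\rho$ and the condition $z'\in Z$ give $\psi_{\tilde\gamma}(x,y)\ge0$ and $x-\tilde\gamma\in[0,3/B]^J$. Also $\bar x_j-\gamma\in[0,3/B]^J$. Thus some coordinate of $x-\bar x_j$ has absolute value at least $1-3/B$, and
$$\Phi_j(z)=\psi_{\tilde\gamma}(x,y)+\|x-\bar x_j\|^2-\|x-\tilde\gamma\|^2\ \ge\ \Big(1-\frac3B\Big)^2-\frac{9J}{B^2}\ \ge\ \frac{169-9}{256}>\frac12.$$
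This proves (6).

Since the $\Phi_j$ are affine, (6) passes to convex combinations. It is strict whenever an incorrect rule has positive weight. The sequence $B^{-2j}\Phi_j(z(t+j))$, for $j=0,\dots,b$, is therefore non-increasing. It starts at zero, and its last term is non-negative because $\Phi_b=y+10J(1-u_{\theta_b})\ge0$ on $Z$.

Consequently none of the inequalities is strict, and each of these $b$ rounds uses only the correct rule. By induction, the whole drum run encodes an execution. The flags are coordinates of $z$ and are zero after every round that does not raise them, so the first claim follows. ∎
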